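# The Dimension of the Clarke Coderivative of the Frontier Map in Multi-objective Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toan and Thuy computed the Clarke coderivative of the frontier map of a multi-objective parametric optimal control problem under regularity assumptions on that map. We ask how large the coderivative can be without them. We consider problems with $s\ge2$ objectives that satisfy conditions of growth, coercivity and convexity in the control, and we consider nondegenerate efficient points. Without control constraints, nondegeneracy means that any $s-1$ of the cost gradients are linearly independent at each control realizing the point. Suppose that the reduced cost is of class $C^{1,\beta}$, $0\le\beta\le1$. We prove that for almost every parameter, with respect to any Gaussian measure of full support, the coderivative has dimension less than $(s-1)/(1+\beta)$ at all nondegenerate efficient points simultaneously. The bound is sharp for every $s$ and $\beta$. For $\beta=1$ and $s\ge4$, the largest admissible dimension $\lfloor s/2\rfloor-1$ is attained on an open set of parameters by a problem with linear dynamics and costs that are polynomial in the state and the control.

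**Keywords** Multi-objective parametric optimal control · Frontier map · Clarke coderivative · Sard theorem · Gaussian measure

**Mathematics Subject Classification** 49J53 · 49K40 · 58K05 · 90C29 · 90C31

## 1 Introduction

A control problem with several competing costs is solved by a whole set of efficient cost vectors. This set moves when the initial state or a disturbance changes, and the frontier map $\mathcal F$ records its motion. In a nonconvex problem, different control strategies generate different sheets of the frontier. These sheets can meet in corners that persist under perturbation. A typical parameter may therefore have a nonsmooth frontier, and sensitivity analysis has to cover its nonsmooth points.

Toan and Thuy studied the frontier map for linear state equations in [21] and for nonlinear ones in [22]. The second paper expresses the Clarke coderivative $D_C^*\mathcal F$ through the adjoint system of one optimal process. Its upper estimate assumes that the graph of $\mathcal F$ is Fréchet normally regular, which excludes the corners just described (see Remark 3.1).

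For vector optimization problems, the frontier map has been studied through contingent derivatives [20], limiting coderivatives [9, 25] and Clarke coderivatives [6]. Recent papers treat convex problems [1] and second-order derivatives [2]. These are calculus rules at a given point of the graph. Results for typical parameters include the generic continuity of semialgebraic multifunctions [7] and the adjoint formula for definable scalar problems [5]. Uniqueness of the optimal cost vector for almost every scalarization weight is proved in [10]. We know of no earlier bound for the dimension of the Clarke coderivative along a frontier.

In this paper we ask: *for a typical parameter, how large can the Clarke coderivative be at the worst point of the frontier?* The parameter space is infinite-dimensional, and one efficient point may be realized by infinitely many controls. Nevertheless, under assumptions (A1)–(A3) of Sect. 4 and at nondegenerate points (Definition 2.1), the answer depends only on the number $s$ of objectives and on the smoothness of the reduced cost.

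| Reduced cost | Largest dimension possible on a non-negligible set of parameters |
|---|---|
| $C^1$ | $s-2$ |
| $C^{1,\beta}$, $0<\beta<1$ | $\lceil (s-1)/(1+\beta)\rceil-1$ |
| $C^{1,1}$, $C^\infty$ or polynomial | $\lfloor s/2\rfloor-1$ |

When the dimension is zero, the frontier near the point moves to first order by a translation, even at a corner. In our setting this is typical for two objectives, and for three if the cost is $C^{1,1}$. With four objectives it can fail on an open set of parameters, even for polynomial costs. At degenerate points no bound in terms of $s$ exists (Example 4.2).

The upper bound rests on a Sard theorem for Hölder supergradients of an arbitrary function (Proposition 3.2). It extends the rank-zero $C^{1,\beta}$ case of the theorems of Bates [3] and Moreira [14]. Its case $\beta=1$ is close to the work of Pavlica and Zajíček [16, 17] on differences of convex functions and on segments in convex surfaces. The lower bound starts from Whitney's phenomenon [24]. The failure of Sard's theorem in infinite dimensions goes back to Kupka [11]; see [12] for polynomial maps. Here the failure must be produced at global Pareto optima of integral functionals, and we do this by inverting a Riesz potential.

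Section 2 states the problem and the definitions. Section 3 proves the dimension bound for an abstract programming problem. Section 4 applies it to the control problem, proves sharpness, and gives examples.

## 2 Problem Formulation and Auxiliary Results

### 2.1 Control Problem

Let $1<p<\infty$, $1/p+1/q=1$ and $s\ge2$. Put
$$U=L^p([0,1],\mathbb R^m),\qquad W=\mathbb R^n\times L^p([0,1],\mathbb R^k),$$
and let $\mathcal U\subset U$ be nonempty, closed and convex. For $w=(\alpha,\theta)\in W$, the problem of [22] is to minimize, in the componentwise order, the vector of costs
$$J^i=g^i(x(1))+\int_0^1L^i(t,x(t),u(t),\theta(t))\,dt,\qquad i=1,\dots,s,\tag{1}$$
subject to
$$\dot x=\varphi(t,x)+B(t)u+T(t)\theta,\qquad x(0)=\alpha,\qquad u\in\mathcal U.\tag{2}$$

### 2.2 Reduction to a Parametric Optimization Problem

Under the assumptions of Sect. 4, the pair $(w,u)$ determines the state. Substituting it into (1) gives the *reduced cost* $f:W\times U\to\mathbb R^s$. Put
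$$F(w)=f(w,\mathcal U),\qquad \mathcal F(w)=\{y\in F(w):F(w)\cap(y-\mathbb R^s_+)=\{y\}\},$$
$$S(w,y)=\{u\in\mathcal U:f(w,u)=y\}.$$
We write $\mathbf 1=(1,\dots,1)\in\mathbb R^s$.

**Definition 2.1** A point $y\in\mathcal F(w)$ is *nondegenerate* if for every $u\in S(w,y)$ there is $\lambda_u\in\operatorname{int}\mathbb R^s_+$ with $\langle\lambda_u,\mathbf 1\rangle=1$ such that
$$\mathbb R_+\nabla_uf(w,u)(\mathcal U-u)+\mathbb R^s_+=\{v:\langle\lambda_u,v\rangle\ge0\}.\tag{3}$$

This is a first-order condition on each optimal control separately. It requires neither uniqueness of the control nor transversality between sheets. Since $\lambda_u$ is strictly positive, (3) implies
$$\lambda_u^\perp\subset\mathbb R_+\nabla_uf(w,u)(\mathcal U-u).\tag{4}$$

Condition (3) holds if $\mathbb R_+(\mathcal U-u)$ contains a linear subspace on which any $s-1$ of the functionals $\nabla_uf^i(w,u)$ are linearly independent. Indeed, a Fritz John multiplier $\lambda$ then has no zero component, and the subspace is mapped onto $\lambda^\perp$. For $u\in\operatorname{int}\mathcal U$ this rank condition is also necessary, by (4). For two objectives and no constraint, it says only that neither gradient vanishes.

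### 2.3 Some Facts from Variational Analysis and Measure Theory

A vector $h$ belongs to the *Clarke tangent cone* $T_C(\bar z;D)$ if, whenever $z_j\to\bar z$ in $D$ and $t_j\downarrow0$, there are $h_j\to h$ with $z_j+t_jh_j\in D$. The negative polar of this cone is $N_C(\bar z;D)$, and
$$D_C^*\mathcal F(w,y)(y^*)=\{w^*:(w^*,-y^*)\in N_C((w,y);\operatorname{gph}\mathcal F)\}.$$
The *dimension of the coderivative* is
$$\delta(w,y)=\dim\operatorname{span}D_C^*\mathcal F(w,y)(0).$$
At a nondegenerate point the normal cone turns out to be a linear space. Every nonempty value of the coderivative is then an affine space of dimension $\delta(w,y)$.

For $0<\beta\le1$, a map is of class $C^{1,\beta}$ if its derivative is locally $\beta$-Hölder. We put $C^{1,0}=C^1$. A functional $\sigma$ is a *$\beta$-supergradient* of a real function $\Psi$ at $z$ if
$$\Psi(z+h)\le\Psi(z)+\langle\sigma,h\rangle+O(\|h\|^{1+\beta})\quad\text{as }h\to0,$$
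where for $\beta=0$ the remainder is required to be $o(\|h\|)$. The $\beta$-supergradients at a point form a convex set.

We write $|A|$ for Lebesgue outer measure, $\mathcal H^\nu$ for Hausdorff measure and $\mathcal H^\nu_\infty$ for Hausdorff content. The last two have the same null sets.

A subset of a separable Banach space is *negligible* if it has outer measure zero for every Gaussian measure of full support. Nonempty open sets are not negligible. The Cameron–Martin space of such a measure is dense, and translations by its elements preserve null sets [4]. We also use the fact that analytic sets are universally measurable.

## 3 The Dimension Bound in Multi-objective Programming Problems

In this section $W$ is any separable Banach space, $\mathcal U$ is a nonempty closed convex subset of a Banach space $U$, and $f:W\times U\to\mathbb R^s$ is of class $C^{1,\beta}$ with $0\le\beta\le1$. We assume:

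**(C1)** For each $w$, the function $\max_if^i(w,\cdot)$ is bounded below on $\mathcal U$.

**(C2)** If $w_j\to w$, $u_j\in\mathcal U$, $y\in\mathbb R^s$ and $\limsup_jf^i(w_j,u_j)\le y_i$ for all $i$, then $y\in F(w)+\mathbb R^s_+$. If moreover $y\in\mathcal F(w)$, then $(u_j)$ has a norm-convergent subsequence.

The limit of this subsequence necessarily lies in $S(w,y)$. We use the scalarization of Pascoletti and Serafini [15],
$$\Phi(w,y)=\inf_{u\in\mathcal U}\max_i\,(f^i(w,u)-y_i).$$
It is finite by (C1), and it is upper semicontinuous as an infimum of continuous functions. By (C2) it is lower semicontinuous and the infimum is attained. Moreover,
$$\Phi(w,y+t\mathbf 1)=\Phi(w,y)-t.\tag{5}$$
At a nondegenerate point put
$$\Sigma(w,y)=\{(\nabla_wf(w,u)^*\lambda_u,\,-\lambda_u):u\in S(w,y)\}.$$

The first proposition is preparatory. It combines marginal function estimates in the style of [8] with Rockafellar's observation [18] that Clarke tangent cones to Lipschitz manifolds are linear spaces.

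**Proposition 3.1** *Let $\bar y\in\mathcal F(\bar w)$ be nondegenerate, $\bar z=(\bar w,\bar y)$ and $\Sigma=\Sigma(\bar z)$. Then:*

*(i) Every element of $\operatorname{conv}\Sigma$ is a $\beta$-supergradient of $\Phi$ at $\bar z$.*

*(ii) For every $\varepsilon>0$ and all $z,z'$ close enough to $\bar z$,*
$$\Phi(z')-\Phi(z)\le\sup_{\sigma\in\Sigma}\langle\sigma,z'-z\rangle+\varepsilon\|z'-z\|.$$

*(iii) The sets $\operatorname{gph}\mathcal F$ and $\{\Phi=0\}$ coincide near $\bar z$.*

*(iv) The cone $N_C(\bar z;\operatorname{gph}\mathcal F)$ is the weak-star closed linear span of $\Sigma$.*

*Proof* Clearly $\Phi=0$ on $\operatorname{gph}\mathcal F$. Fix $\bar u\in S(\bar z)$, put $\lambda=\lambda_{\bar u}$, and let $\sigma$ be the corresponding element of $\Sigma$. Derivatives of $f$ are taken at $(\bar w,\bar u)$.

Choose a basis of $\lambda^\perp$. By (4), there are finitely many $u^l\in\mathcal U$ such that the vectors $\nabla_uf(u^l-\bar u)$ are positive multiples of the basis vectors and of their negatives. For $h=(e,v)\in W\times\mathbb R^s$, the vector $\langle\sigma,h\rangle\mathbf 1-\nabla_wf\,e+v$ lies in $\lambda^\perp$. It therefore equals $\sum_lt_l\nabla_uf(u^l-\bar u)$ with $0\le t_l\le C\|h\|$.

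For $u\in\mathcal U$ and small $h$, the control $u[h]=u+\sum_lt_l(u^l-u)$ lies in $\mathcal U$. Strict differentiability gives
$$f(w+e,u[h])=f(w,u)+v+\langle\sigma,h\rangle\mathbf 1+o(\|h\|)\quad\text{as }(w,u,h)\to(\bar w,\bar u,0).\tag{6}$$
For $(w,u)=(\bar w,\bar u)$ and $\beta>0$, the remainder is $O(\|h\|^{1+\beta})$. This proves (i).

Suppose that (ii) fails along $z_j,z_j'\to\bar z$, and let $u_j$ attain $\Phi(z_j)$. Since $\Phi(z_j)\to0$, condition (C2) gives a subsequence with $u_j\to\bar u\in S(\bar z)$. Formula (6) with $h=z_j'-z_j$ yields a contradiction.

Suppose that (iii) fails. Then there are $(w_j,y_j)\to\bar z$ with $\Phi(w_j,y_j)=0$, and controls $u_j\in\mathcal U$ with
$$v_j:=y_j-f(w_j,u_j)\in\mathbb R^s_+\setminus\{0\}.$$
Again we may assume $u_j\to\bar u\in S(\bar z)$, so that $v_j\to0$. By (6) with $h=(0,v_j)$,
$$f(w_j,u_j[h])=y_j-\langle\lambda_{\bar u},v_j\rangle\mathbf 1+o(|v_j|).$$
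As $\lambda_{\bar u}$ is strictly positive, $\Phi(w_j,y_j)<0$ for large $j$. This contradiction proves (iii).

The set $S(\bar z)$ is compact by (C2). Hence $\Sigma$ is bounded, and $\Phi$ is Lipschitz near $\bar z$ by (ii). By (5) and (iii), the map $z\mapsto z+\Phi(z)(0,\mathbf 1)$ is a local retraction onto $\operatorname{gph}\mathcal F$. Consequently $h\in T_C(\bar z;\operatorname{gph}\mathcal F)$ if and only if
$$\Phi(z_j+t_jh)-\Phi(z_j)=o(t_j)\quad\text{whenever }z_j\to\bar z,\ t_j\downarrow0.$$
If $\Sigma$ annihilates $h$, this follows from (ii), applied in both directions. Conversely, take first $z_j=\bar z$ and then $z_j=\bar z-t_jh$. By (i), we get $\langle\sigma,h\rangle\ge0$ and $\langle\sigma,h\rangle\le0$ for every $\sigma\in\Sigma$. Thus the tangent cone is the annihilator of $\Sigma$, which gives (iv). □

**Remark 3.1** The retraction shows that the contingent cone to $\operatorname{gph}\mathcal F$ at $\bar z$ and the line $\mathbb R(0,\mathbf 1)$ add up to the whole space. Every element of $\Sigma$ takes the value $-1$ at $(0,\mathbf 1)$. So if the graph is tangentially regular at $\bar z$, and in particular if it is Fréchet normally regular as in [22], then $\Sigma$ is a singleton.

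The next result is the main tool. The function in it need not even be continuous.

**Proposition 3.2** *Let $d,N\ge1$, $0\le\beta\le1$ and $\Psi:\mathbb R^d\times\mathbb R^N\to\mathbb R$. Let $Z(\Psi)$ be the set of points $(\tau,\xi)$ at which the set of $\beta$-supergradients contains $O\times\{\eta\}$, for some nonempty open $O\subset\mathbb R^d$ and some $\eta\in\mathbb R^N$. Then the projection of $Z(\Psi)$ to $\mathbb R^d$ is $\mathcal H^\nu$-null, where $\nu=N/(1+\beta)$.*

*Proof* **Step 1: reduction to a two-point inequality.** For each $z=(\tau,\xi)\in Z(\Psi)$ there are $a\in\mathbb Q^d$, rational $c,C>0$ and $\eta_z\in\mathbb R^N$ such that, for $z'=(\tau',\xi')$ near $z$,
$$\Psi(z')-\Psi(z)\le\langle a,\tau'-\tau\rangle-c|\tau'-\tau|+\langle\eta_z,\xi'-\xi\rangle+C|z'-z|^{1+\beta}.$$
To see this, use the supergradients at the vertices of a small cube in $O$ centered at $a$. When $\beta=0$, the constant $C$ can be taken arbitrarily small, and we require $4C\le c$.

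Split $Z(\Psi)$ into countably many bounded pieces with the following properties. On each piece, $a,c,C$ are fixed, $\eta_z$ is bounded, the inequality holds for all pairs of points, and $4C|\tau'-\tau|^{1+\beta}\le c|\tau'-\tau|$. Adding the inequalities for $(z,z')$ and $(z',z)$ gives
$$c|\tau'-\tau|\le\langle\eta_z-\eta_{z'},\xi'-\xi\rangle+4C|\xi'-\xi|^{1+\beta}.\tag{7}$$

Fix a piece $Z'$. By (7), it is the graph of a Lipschitz map $\xi\mapsto\tau(\xi)$ on a bounded set $A$. With $\psi=-\eta/c$ and a new constant $C$,
$$|\tau(\xi')-\tau(\xi)|\le\langle\psi(\xi')-\psi(\xi),\xi'-\xi\rangle+C|\xi'-\xi|^{1+\beta}.\tag{8}$$
Extend $\tau$ by continuity to the closure of $A$, and replace $\psi$ by the lexicographically least selection from the closure of its graph. Inequality (8) is preserved. We may thus assume that $A$ is compact and that $\psi$ is bounded and Borel.

**Step 2: the endpoint exponents.** Let $\beta=0$ and $0<\varepsilon<1$. Repeat the splitting with $4C\le c\varepsilon/2$ and $|\eta_z-\eta_{z'}|\le c\varepsilon/2$. By (7), the $\xi$-projection of $Z'$ is covered by countably many subsets of $A$ on which $\tau$ is $\varepsilon$-Lipschitz. Take their closures and make them disjoint. It follows that the $\tau$-projection of $Z'$ has $\mathcal H^N$-measure at most $\varepsilon^N\mathcal H^N(A)$. This settles the case $\beta=0$.

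Let $\beta=1$, and use Minty's change of variables [13], $\zeta=\psi(\xi)+(C+1)\xi$. Writing $\Delta$ for differences, we get from (8)
$$|\Delta\tau|\le\langle\Delta\zeta,\Delta\xi\rangle-|\Delta\xi|^2\le|\Delta\zeta|^2/4.$$
So we may replace $A$ by the closure of $\zeta(A)$ and assume $\psi=0$.

From now on $0<\beta\le1$, and $\psi=0$ if $\beta=1$.

**Step 3: cells.** For $0<r\le1$ put
$$\zeta_r(\xi)=\xi+r^{1-\beta}\psi(\xi).$$
These maps converge uniformly to the identity as $r\to0$. An *$r$-cell* is a nonempty preimage in $A$, under $\zeta_r$, of a half-open grid cube of side $r$. There are $O(r^{-N})$ cells.

For two points of one cell put $t=|\Delta\xi|/r$. Since $\Delta\psi=r^{\beta-1}(\Delta\zeta_r-\Delta\xi)$, inequality (8) gives
$$0\le|\Delta\tau|\le r^{1+\beta}\big(\sqrt N\,t-t^2+Ct^{1+\beta}\big).$$
For $\beta<1$ this bounds $t$. For $\beta=1$ we have $t\le\sqrt N$ directly. Hence, within a cell,
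$$|\Delta\xi|\le C_1r,\qquad|\Delta\psi|\le C_1r^\beta,\qquad|\Delta\tau|\le C_1r^{1+\beta}.\tag{9}$$
As $r\to0$, a fixed cube $Q$ meets at most $(|Q|+o(1))r^{-N}$ cells. Thus $\mathcal H^\nu(\tau(A\cap Q))\le C_2|Q|$. Covering by cubes, we obtain
$$\mathcal H^\nu(\tau(A'))\le C_2|A'|\quad\text{for every }A'\subset A.\tag{10}$$

**Step 4: improvement on most cells.** Fix $\varepsilon>0$ and an integer $K\ge1$. Call a cell $P$ *good* if $|P|\ge\varepsilon r^N$ and, for some $\xi_0\in P$, the closed ball $B_0$ with center $\xi_0$ and radius $C_1r$ satisfies
$$|B_0\setminus A|<\frac{\varepsilon r^N}{2K^{N+1}}.$$
By the Lebesgue density theorem, the remaining cells have total measure at most $C_3\varepsilon+o(1)$ as $r\to0$.

Let $P$ be good and let $\xi,\xi'\in P$. Note that $P\subset B_0$. For $1\le j\le K$, the set of $\xi''\in P$ with $\xi+\frac jK(\xi''-\xi)\notin A$ has measure at most $K^N|B_0\setminus A|$. The same holds with $\xi'$ in place of $\xi$. These $2K$ sets do not cover $P$. So there is $\xi''\in P$ such that all the points dividing $[\xi,\xi'']$ and $[\xi',\xi'']$ into $K$ equal parts lie in $A$.

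Sum (8) along the first segment. The terms containing $\psi$ telescope, and (9) gives
$$|\tau(\xi'')-\tau(\xi)|\le\frac1K\langle\psi(\xi'')-\psi(\xi),\xi''-\xi\rangle+\frac C{K^\beta}|\xi''-\xi|^{1+\beta}\le C_4K^{-\beta}r^{1+\beta}.$$
The second segment gives the same bound. Hence $\operatorname{diam}\tau(P)\le2C_4K^{-\beta}r^{1+\beta}$.

Use this estimate on the good cells and (10) on the others, and let $r\to0$. We get
$$\mathcal H^\nu_\infty(\tau(A))\le C_5(K^{-\beta\nu}+\varepsilon),$$
where $C_5$ does not depend on $K$ or $\varepsilon$. Therefore $\mathcal H^\nu(\tau(A))=0$. □

**Theorem 3.1** *Let $f$ be of class $C^{1,\beta}$, $0\le\beta\le1$, and satisfy (C1) and (C2). Then, for all $w$ outside a negligible set,*
$$\delta(w,y)<\frac{s-1}{1+\beta}\quad\text{at every nondegenerate }y\in\mathcal F(w).$$

*Proof* Put $N=s-1$ and $d=\lceil N/(1+\beta)\rceil$. For $\mathbf e=(e_1,\dots,e_d)\in W^d$ write $\tau\mathbf e=\sum_l\tau_le_l$, and define
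$$\Psi_w(\tau,\xi)=\Phi\big(w+\tau\mathbf e,(\xi,0)\big),$$
$$E_{\mathbf e}=\{w:(0,\xi)\in Z(\Psi_w)\text{ for some }\xi\in\mathbb R^N\}.$$
Since $\Phi$ is continuous, being a $\beta$-supergradient of $\Psi_w$ at $(0,\xi)$ is a Borel condition on $w$, $\xi$ and the vector. By convexity, membership in $Z(\Psi_w)$ can be tested on the vertices of a cube. So $E_{\mathbf e}$ is a projection of a Borel set, and hence is analytic.

For each $w$, the set $\{\tau:w+\tau\mathbf e\in E_{\mathbf e}\}$ is the projection of $Z(\Psi_w)$. By Proposition 3.2 it is Lebesgue null in $\mathbb R^d$, because $N/(1+\beta)\le d$.

Let $\gamma$ be a Gaussian measure of full support. Let $D$ be a countable subset of its Cameron–Martin space that is dense in $W$. By Fubini's theorem, $\gamma(E_{\mathbf e}-\tau\mathbf e)=0$ for almost every $\tau$. Hence $\gamma(E_{\mathbf e})=0$ for every $\mathbf e\in D^d$.

It remains to show that $w\in\bigcup_{\mathbf e\in D^d}E_{\mathbf e}$ whenever $\delta(w,y)\ge d$ at some nondegenerate $y$. Put
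$$V=\{w^*:(w^*,0)\in\operatorname{span}\Sigma(w,y)\}.$$
If $V$ is finite-dimensional, then so is $\operatorname{span}\Sigma(w,y)$, and Proposition 3.1(iv) gives $V=D_C^*\mathcal F(w,y)(0)$. In every case, therefore, $V$ contains linearly independent elements $w_1^*,\dots,w_d^*$.

Write the vectors $(w_l^*,0)$ as linear combinations of a finite set $\Sigma_0\subset\Sigma(w,y)$. Evaluating at $(0,\mathbf 1)$ shows that the coefficients of each combination sum to zero. Let $\sigma_0$ be the barycenter of $\Sigma_0$. Then
$$\sigma_0+\Big(\sum_lc_lw_l^*,\,0\Big)\in\operatorname{conv}\Sigma_0\quad\text{for all small }c\in\mathbb R^d.$$
By Proposition 3.1(i) and (5), these vectors are $\beta$-supergradients of $\Phi$ at $(w,y-y_s\mathbf 1)$. Choose $\mathbf e\in D^d$ with $\det(\langle w_i^*,e_l\rangle)\ne0$. Restricting the supergradients to the variables $(\tau,\xi)$ shows that $w\in E_{\mathbf e}$. □

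## 4 The Sharp Dimension in Multi-objective Optimal Control Problems

We return to problem (1)–(2). Write $\varrho=1+|u|+|\theta|$ for values of the control and the disturbance. We impose the following assumptions.

**(A1)** Each $g^i$ is $C^1$. Each $L^i$ is measurable in $t$ and $C^1$ in $(x,u,\theta)$. For every $R$ there is $c_R$ such that, for $|x|\le R$,
$$|L^i|+|L^i_x|\le c_R\varrho^p,\qquad|L^i_u|+|L^i_\theta|\le c_R\varrho^{p-1}.$$

**(A2)** The matrices $B$ and $T$ are measurable and essentially bounded. The map $\varphi$ is measurable in $t$ and $C^1$ in $x$. On bounded sets, $\varphi_x(t,\cdot)$ is bounded and Lipschitz uniformly in $t$. Moreover, $|\varphi(t,x)|\le\omega(t)(1+|x|)$ with $\omega\in L^p$.

**(A3)** Each $L^i$ is convex in $u$, and $L=\sum_iL^i$ is strictly convex in $u$. For every $R$ there are $\kappa_R>0$ and $c_R$ with $L\ge\kappa_R|u|^p-c_R(1+|\theta|^p)$ for $|x|\le R$. The sets $\{u\in\mathcal U:f(w,u)\le y\}$ are uniformly bounded when $(w,y)$ ranges over a bounded set.

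The last requirement holds if $\mathcal U$ is bounded. It also holds if the $g^i$ are bounded below and the lower bound for $L$ does not depend on $R$. Assumption (A3) and the growth bound on $\varphi$ are not made in [22]. On the other hand, we need no regularity or selection hypothesis on $\mathcal F$, and $\mathcal U$ need not be epi-Lipschitzian.

By Lemma 4.1 below, $f$ is always $C^1$. It is $C^{1,\beta}$ if, for example, $p\ge2$, the $g^i$ are $C^{1,\beta}$, and the $L^i$ are $C^2$ in $(x,u,\theta)$ with the following bounds: for $|x|\le R$, each second derivative involving $j\in\{0,1,2\}$ differentiations in $(u,\theta)$ is at most $c_R\varrho^{p-j}$ in norm. This follows from Hölder's inequality.

For a process $(x,u)$ and $\lambda\in\mathbb R^s$, let $P$ solve the adjoint system
$$-\dot P=\varphi_x^{\mathsf T}P+\sum_i\lambda_iL^i_x,\qquad P(1)=\sum_i\lambda_i\nabla g^i(x(1)),$$
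with all derivatives evaluated along the process. Put
$$\Gamma(u,\lambda)=\Big(P(0),\ T^{\mathsf T}P+\sum_i\lambda_iL^i_\theta\Big)\in W^*.$$

**Theorem 4.1** *Suppose that (A1)–(A3) hold and that $f$ is of class $C^{1,\beta}$, $0\le\beta\le1$. At every nondegenerate point $y\in\mathcal F(w)$, the graph of $D_C^*\mathcal F(w,y)$ is the closed linear span of the pairs $(\lambda_u,\Gamma(u,\lambda_u))$, $u\in S(w,y)$. For all $w$ outside a negligible subset of $W$,*
$$\delta(w,y)<\frac{s-1}{1+\beta}\quad\text{at every nondegenerate }y\in\mathcal F(w).\tag{11}$$

**Corollary 4.1** *Suppose that (A1)–(A3) hold, and that either $s=2$, or $s=3$ and $f$ is $C^{1,1}$. For all $w$ outside a negligible set and every nondegenerate $y\in\mathcal F(w)$, there is a bounded linear map $\mathcal A:W\to\mathbb R^s$ such that*
$$D_C^*\mathcal F(w,y)(y^*)=\begin{cases}\{\mathcal A^*y^*\}&\text{if }y^*\in\operatorname{span}\{\lambda_u:u\in S(w,y)\},\\ \emptyset&\text{otherwise.}\end{cases}$$
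*Moreover, as $w',w''\to w$ and $y'\to y$ with $y'\in\mathcal F(w')$,*
$$\operatorname{dist}\big(y'+\mathcal A(w''-w'),\,\mathcal F(w'')\big)=o(\|w''-w'\|).$$

**Theorem 4.2** *Let $0\le\beta\le1$, and let $d$ be an integer with $1\le d<(s-1)/(1+\beta)$. For suitable $p,n,m,k$ there is a problem (1)–(2) with $s$ objectives and the following properties.*

*(i) Assumptions (A1)–(A3) hold, $\mathcal U=U$, $\varphi=0$, and $f$ is of class $C^{1,\beta}$.*

*(ii) For every $w$ in a nonempty open subset of $W$, there is a nondegenerate $y\in\mathcal F(w)$ with $\delta(w,y)=d$.*

*If $\beta=1$, all $g^i$ and $L^i(t,\cdot)$ can be taken to be polynomials, with coefficients that are bounded and piecewise continuous in $t$. Then $f$ is a continuous polynomial on $W\times U$.*

The proofs use three lemmas. The compactness argument in the first is of the type introduced by Visintin [23].

**Lemma 4.1** *Under (A1)–(A3), the reduced cost is $C^1$, it satisfies (C1) and (C2), and $\nabla_wf(w,u)^*\lambda=\Gamma(u,\lambda)$.*

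*Proof* By Gronwall's inequality and the implicit function theorem, the state map $W\times U\to C([0,1],\mathbb R^n)$ is well defined, bounded on bounded sets, and of class $C^{1,1}$. By (A1) and dominated convergence, the costs are $C^1$ on $C\times L^p\times L^p$. Integration by parts against the linearized state equation gives the formula for the derivative. Since $f$ is bounded on bounded sets, (A3) implies (C1).

Let $w_j,u_j,y$ be as in (C2). By (A3), the sequence $(u_j)$ is bounded. Pass to a subsequence such that $u_j\rightharpoonup u\in\mathcal U$, and such that $\theta_j\to\theta$ almost everywhere with a majorant in $L^p$. By the Arzelà–Ascoli theorem and uniqueness for (2), the states $x_j$ converge uniformly to the state of $(w,u)$. Put
$$D_j^i=L^i(t,x_j,u_j,\theta_j)-L^i(t,x_j,u,\theta_j)-\langle L^i_u(t,x_j,u,\theta_j),u_j-u\rangle\ge0.$$
The functions $L^i(t,x_j,u,\theta_j)$ converge in $L^1$, and $L^i_u(t,x_j,u,\theta_j)$ converge in $L^q$. Therefore
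$$f^i(w_j,u_j)=f^i(w,u)+\int_0^1D_j^i\,dt+o(1),$$
and so $f(w,u)\le y$.

If $y\in\mathcal F(w)$, equality holds. Then $D_j=\sum_iD_j^i$ tends to zero in $L^1$, and almost everywhere along a subsequence. By (A3) and Young's inequality, $|u_j|^p\le CD_j+\omega_1$ for some $\omega_1\in L^1$. Thus $(u_j(t))$ is bounded for almost every $t$, and strict convexity of $L$ forces each of its cluster points to equal $u(t)$. The same inequality shows that $|u_j|^p$ is uniformly integrable. Vitali's theorem gives $u_j\to u$ in $L^p$. □

The next lemma is a standard variant of Whitney's example [24]. For nonintegral $\mu$, the symbol $C^\mu$ denotes the usual Hölder class.

**Lemma 4.2** *Let $1<\mu<N/d$ be nonintegral. There are compactly supported $h_1,\dots,h_N\in C^\mu(\mathbb R,\mathbb R^d)$ such that every point of $[0,1]^d$ can be written as $\sum_ih_i(\xi_i)$, with $\xi_i\in[0,1]$ and $h_i'(\xi_i)=0$ for all $i$.*

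*Proof* Put $r=2^{-N/\mu}<2^{-d}$. Let $\mathcal C\subset[0,1]$ be a self-similar Cantor set with $2^d$ disjoint pieces of ratio $r$, labeled by $\{0,1\}^d$. For the point $\xi\in\mathcal C$ with address $(\epsilon_j)_{j\ge0}$, define
$$h_0(\xi)=\sum_{j\ge0}2^{-Nj}\epsilon_j.$$
If two addresses first differ at place $j$, the points are at distance at least $cr^j$, while the values differ by at most $C2^{-Nj}=Cr^{\mu j}$. Hence $|h_0(\xi)-h_0(\xi')|\le C'|\xi-\xi'|^\mu$.

Whitney's extension theorem [19, Ch. VI] gives a compactly supported $C^\mu$ extension with $h_0'=0$ on $\mathcal C$. Put $h_i=2^{-i}h_0$. The representation follows by sorting binary digits according to their position modulo $N$. □

The last lemma produces such functions by minimizing polynomial running costs.

**Lemma 4.3** *Let $2<\mu<3$ and $h\in C^\mu(\mathbb R,\mathbb R)$. Let $p$ be an even integer with $1/(p-1)<\mu-2$. There are a polynomial $Q$ of degree at most two and functions $b,c$, zero on $[0,\frac12)$ and continuous on $[\frac12,1]$, such that*
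$$\tilde h(\xi):=Q(\xi)+\min_{u\in L^p}\int_0^1\Big(\frac{u^p}p-(b\xi-c)u\Big)dt$$
*equals $h(\xi)$ for $|\xi|\le2$. On $\mathbb R$, the function $\tilde h$ is $C^1$ and has at most quadratic growth.*

*Proof* Pointwise minimization gives
$$\tilde h(\xi)=Q(\xi)-\frac1q\int_0^1|b\xi-c|^q\,dt,$$
which proves the last assertion. Put $\vartheta=q-1=1/(p-1)$ and $X=C^{\mu-2}([-2,2])$. For $4\le R\le\infty$ define
$$I_R\rho(\xi)=\int_{-R}^R|\xi-a|^{\vartheta-1}\rho(a)\,da,\qquad|\xi|\le2.$$

Fix a bounded linear extension operator $\phi\mapsto\bar\phi$ from $X$ to the $C^{\mu-2}$ functions supported in $[-3,3]$. Set
$$D\phi(a)=\kappa\int_{\mathbb R}\frac{\bar\phi(a)-\bar\phi(a+t)}{|t|^{1+\vartheta}}\,dt.$$
Since $\vartheta<\mu-2$, the function $D\phi$ is continuous and
$$|D\phi(a)|\le C\|\phi\|_X(1+|a|)^{-1-\vartheta}.\tag{12}$$
Up to constants, $D$ is the fractional Laplacian with symbol $|\omega|^\vartheta$, and $I_\infty$ is the Riesz potential with symbol $|\omega|^{-\vartheta}$ [19, Ch. V]. So $\kappa$ can be chosen such that $I_\infty D\phi=\phi$. This identity passes from smooth to Hölder functions by mollification and (12).

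By (12), the tail $\phi-I_RD\phi$ has norm at most $C\|\phi\|_X/R$ in $C^1([-2,2])$. For large $R$, the operator $I_RD$ is therefore invertible on $X$, and its inverse has norm at most $2$. Thus every $\phi\in X$ can be written as
$$\phi=I_R\rho_\phi,\qquad\rho_\phi\in C([-R,R]),\qquad\|\rho_\phi\|_\infty\le C_0\|\phi\|_X,$$
where $C_0$ does not depend on $R$.

We now make the density positive. We have
$$I_R1=\frac{(R+\xi)^\vartheta+(R-\xi)^\vartheta}\vartheta=\frac{2R^\vartheta}\vartheta+\phi_R,\qquad\|\phi_R\|_X\to0\ \text{ as }R\to\infty.$$
Fix a large $R$ with $C_0\|\phi_R\|_X\le\frac12$. Then $\rho_0=1-\rho_{\phi_R}\ge\frac12$, and $I_R\rho_0$ is constant. For large $\Lambda$, the density $\rho=\Lambda\rho_0-\rho_{h''}/\vartheta$ is positive. The function
$$H(\xi)=\frac1q\int_{-R}^R|\xi-a|^q\rho(a)\,da$$
satisfies $H''=\vartheta I_R\rho=\text{const}-h''$ on $[-2,2]$. So $H+h$ agrees there with a polynomial $Q$ of degree at most two.

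Finally, on $[\frac12,1]$ put $a(t)=R(4t-3)$, $b(t)=(4R\rho(a(t)))^{1/q}$ and $c(t)=a(t)b(t)$. Then $\frac1q\int_0^1|b\xi-c|^qdt=H(\xi)$. □

*Proof of Theorem 4.1* By Lemma 4.1, Proposition 3.1(iv) and Theorem 3.1 apply. Since $W$ is reflexive, the weak-star closed span equals the norm-closed span. □

*Proof of Corollary 4.1* By (11), we have $\delta(w,y)=0$. The coderivative is thus a linear map from $\operatorname{span}\{\lambda_u\}$ to $W^*$. Extend it linearly to $\mathbb R^s$ and write the extension as $\mathcal A^*$. Then $\Sigma(w,y)$ annihilates the graph of $\mathcal A$. Proposition 3.1(ii), applied in both directions, gives
$$\Phi\big(w'',y'+\mathcal A(w''-w')\big)=o(\|w''-w'\|).$$
The distance estimate follows from (5) and Proposition 3.1(iii). □

*Proof of Theorem 4.2* **Step 1: the problem.** Put $N=s-1$, and choose a nonintegral $\mu$ with $1+\beta<\mu<\min\{3,N/d\}$. Take $h_i=(h_i^1,\dots,h_i^d)$ from Lemma 4.2, and put $h(\xi)=\sum_ih_i(\xi_i)$. Let $p\ge6$ be even. If $\beta=1$, require also that $1/(p-1)<\mu-2$.

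Let $n=k=d+N$, and write the state as $x=(z,\xi)\in\mathbb R^d\times\mathbb R^N$. Let $\chi$ be the indicator function of $[0,\frac12)$. With a control $v\in L^p([0,1],\mathbb R^n)$, consider
$$\dot x=2\chi(t)(v+\theta),\qquad x(0)=\alpha.$$
The state is constant on $[\frac12,1]$, where it equals $a+2\int_0^{1/2}v\,dt$. Here
$$a=a(w)=\alpha+2\int_0^{1/2}\theta\,dt=(a',a'')\in\mathbb R^d\times\mathbb R^N.$$
The objectives are $J^i=\xi_i(1)$ for $i\le N$, and
$$J^s=\frac2p\int_0^1\sum_jv_j^p\,dt-\frac12|z(1)|^2-M\sum_i\xi_i(1)+J_0.$$
The constant $M$ is chosen in Step 2.

For $\beta<1$, take $J_0=G(x(1))$, where $G(z,\xi)=\langle z,h(\xi)\rangle$.

For $\beta=1$, put $\pi_\pm(r)=(1\pm r+r^2)/2$. Then $\pi_\pm\ge3/8$ and $\pi_+(r)-\pi_-(r)=r$. For each index $\iota=(i,l,\pm)$, apply Lemma 4.3 to $\pm h_i^l$ to obtain $Q_\iota,b_\iota,c_\iota,\tilde h_\iota$. Introduce a further scalar control $u_\iota$, which does not enter the dynamics, and set
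$$J_0=\sum_\iota\Big\{\pi_\pm(z_l(1))\,Q_\iota(\xi_i(1))+\int_0^1\pi_\pm(z_l(t))\Big(\frac{u_\iota^p}p-\big(b_\iota\xi_i(t)-c_\iota\big)u_\iota\Big)dt\Big\}.$$
For fixed $v$, this has a unique minimizer in the controls $u_\iota$. The minimum is $G(x(1))$, where now
$$G(z,\xi)=\sum_\iota\pi_\pm(z_l)\,\tilde h_\iota(\xi_i).$$

In both cases $G$ is $C^1$, $|G(x)|\le C(1+|x|^4)$, and
$$G(z,\xi)=\langle z,h(\xi)\rangle\quad\text{for }\xi\in[-2,2]^N.\tag{13}$$
Let $u$ denote the full control. For bounded $w$ we have $J^s\ge\kappa\|u\|_p^p-C(1+\|u\|_p^4)$ with $\kappa>0$. This gives the last part of (A3). The remaining requirements of (i), and the polynomial form for $\beta=1$, are read off from the formulas.

**Step 2: efficient points.** By Jensen's inequality, the least value of $J^s$ among processes with terminal state $x=(z,\xi)$ is $\mathcal R(a,x)-M\sum_i\xi_i$, where
$$\mathcal R(a,x)=\frac1p\sum_j(x_j-a_j)^p-\frac12|z|^2+G(x).$$
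Exactly one control attains this value.

Put $r_a(\xi)=\min_z\mathcal R(a,z,\xi)$. Uniformly in $a\in[0,1]^n$, this function is bounded below on $\mathbb R^N$, and it is bounded and Lipschitz on $[-2,2]^N$. So there is $M_0$ such that
$$r_a(\xi')\ge r_a(\xi)-M_0\sum_i|\xi_i'-\xi_i|\qquad\text{for }a\in[0,1]^n,\ \xi\in[0,1]^N,\ \xi'\in\mathbb R^N.$$
Fix $M>\max\{M_0,3\}$. For these $a$ and $\xi$, the point
$$y=\Big(\xi,\ r_a(\xi)-M\sum_i\xi_i\Big)\tag{14}$$
is efficient. Indeed, a process ending at $\xi'\le\xi$ with $\xi'\ne\xi$ has $J^s>y_s$.

**Step 3: the coderivative.** Let $w$ lie in the open set $\{w:a(w)\in(0,1)^n\}$. By Lemma 4.2, choose $\xi\in[0,1]^N$ with $h(\xi)=a'$ and $\nabla h(\xi)=0$. Define $y$ by (14). Substituting $z=a'+\zeta$ and using (13), we find
$$\mathcal R(a,a'+\zeta,\xi)=\sum_l\Big(\frac{\zeta_l^p}p-\frac{\zeta_l^2}2\Big)+\text{a term independent of }\zeta.$$
The minimizers are the points $\zeta\in\{-1,1\}^d$. Hence $S(w,y)$ consists of $2^d$ controls $u^\zeta$.

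On all of $W\times U$ we have
$$f^s+M\sum_{i\le N}f^i\ge\mathcal R(a(w),x(1)),$$
with equality at $(w,u^\zeta)$. Both sides are $C^1$, so their derivatives agree at that point. There $\nabla_z\mathcal R=0$ and $\partial_{\xi_i}\mathcal R=\eta_i$, where $\eta_i=(\xi_i-a_i'')^{p-1}$. Put
$$\lambda=(M-\eta_1,\dots,M-\eta_N,1)\in\operatorname{int}\mathbb R^s_+.$$
We obtain
$$\nabla_uf(w,u^\zeta)^*\lambda=0,\qquad\nabla_wf(w,u^\zeta)^*\lambda=-a^*(\zeta,\eta),$$
where $a^*$ is the adjoint of the surjective linear map $w\mapsto a(w)$.

The gradients $\nabla_uf^1,\dots,\nabla_uf^N$ are linearly independent. So the range of $\nabla_uf(w,u^\zeta)$ is $\lambda^\perp$, and $y$ is nondegenerate. Neither $\lambda$ nor $\eta$ depends on $\zeta$. Theorem 4.1 therefore gives
$$D_C^*\mathcal F(w,y)(0)=a^*(\mathbb R^d\times\{0\}).$$
Since $a^*$ is injective, this space has dimension $d$. □

The first example shows that Corollary 4.1 covers persistent corners, and that the exceptional set in Theorem 4.1 cannot be omitted.

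**Example 4.1** Use the preceding construction with $s=2$, $p=6$ and $J_0=\langle z(1),h(\xi(1))\rangle$, but with a smooth compactly supported $h$.

(a) Let $d=1$ and $h(\xi)=\xi$ on $[-2,2]$. For every $a\in(0,1)^2$, the point (14) with $\xi=a'$ is realized by two controls. Their multipliers are proportional to $(M-\eta_1-a'\mp1,\,1)$, so they are strictly positive and linearly independent. The point is nondegenerate, and the graph of $\mathcal F$ is not regular there, by Remark 3.1. The coderivative is a single-valued linear map defined on all of $\mathbb R^2$.

(b) Let $d$ be arbitrary and $h=0$. If $a'=0$ and $a''\in[0,1]$, the computation in Step 3 gives nondegenerate points with $\delta(w,y)=d$.

The second example shows that nondegeneracy cannot be omitted either.

**Example 4.2** Fix $d\ge1$ and a dense sequence of distinct points $b_j\in\mathbb R^d$. Put
$$\phi(x')=1-\sum_{j\ge1}3^{-j}\min\{1,|x'-b_j|^{1/2}\}\in[\tfrac12,1].$$
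Near $b_j$, the terms before the $j$th are Lipschitz. The terms after it have total $\frac12$-Hölder constant at most $3^{-j}/2$. Hence, for some $c_j>0$,
$$\phi(x')\le\phi(b_j)-c_j|x'-b_j|^{1/2}\quad\text{near }b_j.\tag{15}$$
Choose a nonnegative $g\in C^\infty(\mathbb R\times\mathbb R^d)$ that vanishes exactly on $\{x_0\ge\phi(x')\}$. With $p=2$ and $\mathcal U=U$, consider
$$\dot x_0=u,\qquad\dot x'=0,\qquad J^1=g(x(1)),\qquad J^2=\int_0^1u^2dt.$$
Assumptions (A1)–(A3) hold.

Let $\alpha=(\alpha_0,\alpha')$ with $\alpha_0<0$, and put $\ell(w)=(\phi(\alpha')-\alpha_0)^2$. The point $y=(0,\ell(w))$ is efficient, and no efficient point has a larger second coordinate.

Let $(e,v)$ be Clarke tangent to $\operatorname{gph}\mathcal F$ at $(w,y)$, and suppose that the $\alpha'$-component $e'$ of $e$ is nonzero. Take $w_j\to w$ whose $\alpha'$-components belong to $\{b_i\}$. By (15), there are $t_j\downarrow0$ such that
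$$\ell(w_j+t_j\tilde e)\le\ell(w_j)-jt_j\quad\text{whenever }\|\tilde e-e\|\le|e'|/2.$$
This contradicts the definition of the tangent cone along the points $(w_j,(0,\ell(w_j)))$. So $e'=0$ for every tangent vector, and $\delta(w,y)\ge d$.

Thus, with two objectives and $C^\infty$ data, the dimension at degenerate points can exceed any prescribed number on an open set of parameters.
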